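\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}

\title{Continuation for Riemannian Optimization with Singular Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-following methods for parameter-dependent optimization presuppose a curve of critical points. On a complete Riemannian manifold, S\'eguin and Kressner obtained such a curve from two assumptions: the Hessian is invertible, and the velocity prescribed by the Davidenko equation is bounded. We show that for real-analytic problems the first assumption can be removed. A continuously differentiable curve still exists, although the Hessian may change rank or vanish and the critical points need not be isolated or form a manifold. A single scalar inequality near the critical points suffices, and completeness can be replaced by a compactness condition on these points. For $C^2$ problems we obtain a Lipschitz curve, and examples show that both regularity statements are sharp. We apply the result to higher-order Karcher means and to regression with convex losses.
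\end{abstract}

\section{Introduction}

This paper concerns the existence of the curves that continuation methods in Riemannian optimization are designed to follow. We begin with the setting. Let $\M$ be a finite-dimensional Riemannian manifold and $f(\cdot,\lambda)$, $\lambda\in[0,1]$, a family of objective functions on $\M$. We abbreviate
\[
g=\grad f,\qquad H=\Hess f,\qquad g_\lambda=\frac{\partial\grad f}{\partial\lambda},
\]
where the gradient and the Hessian refer to the first argument. Given a critical point $x_0$ of $f(\cdot,0)$, one looks for a curve with
\begin{equation}\label{eq:curve}
x(0)=x_0,\qquad g(x(\lambda),\lambda)=0\quad\forall\lambda\in[0,1].
\end{equation}
Wherever such a curve is differentiable, its velocity $v=\dot x(\lambda)$ solves the Davidenko equation
\begin{equation}\label{eq:dav}
H(x,\lambda)[v]+g_\lambda(x,\lambda)=0,
\end{equation}
on which predictor-corrector methods are built~\cite{AG90}.

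The basic existence result is due to S\'eguin and Kressner~\cite[Theorem 3.1]{SK21}, who adapted a Euclidean theorem from~\cite{KrP02}. They take $\M$ complete and $f$ of class $C^2$. On an open set containing the ball $B(x_0,L)$, and for all $\lambda\in[0,1]$, they require that (i) $H$ be invertible and (ii) $\|H^{-1}[g_\lambda]\|<L$. They conclude that a $C^1$ curve, defined on an open interval containing $[0,1]$, satisfies~\eqref{eq:curve}.

Much is known about relaxing (ii). Global implicit function and fibration theorems replace the constant $L$ by growth conditions, but keep an invertible or surjective derivative~\cite{Rab97,GJ06,BeH20}. Invertibility is also assumed in recent work on Riemannian solution paths~\cite[Lemma 5]{LAC26}. Condition (i) has been relaxed for particular kinds of degeneracy. Under Morse--Bott or Polyak--\L ojasiewicz assumptions~\cite{AM22,RB23,MSKH26}, the solutions form manifolds along which the Hessian has constant rank. In a complementary direction, \cite{CJT25} lifts paths that reach a singularity of corank one at their end point. With no rank condition, bounded solvability of a linearized equation is known to produce solutions~\cite{Neu07}, and viability theory produces Lipschitz paths~\cite{AF90}. These arguments do not give a differentiable curve, and Example~\ref{ex:smooth} shows that for $C^\infty$ data there may be none.

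We prove that for real-analytic data the $C^1$ curve exists with no rank condition. In place of (i) and (ii) we assume, only near the critical points, the inequality
\begin{equation}\label{eq:drift}
|\ip{g}{g_\lambda}|\le \ell\,\|H[g]\|+K\|g\|^2,
\end{equation}
with local constants $\ell<L$ and $K\ge0$. It holds whenever~\eqref{eq:dav} has some solution of norm at most $\ell$, and it involves no linear solve. Our main result, Theorem~\ref{thm:main}, also allows $\ell$ to grow with the distance from $x_0$ and $\M$ to be incomplete. If $x_0$ is an isolated critical point, however degenerate, the curve is unique, and it consists of local minimizers whenever it starts at one.

Inequalities resembling~\eqref{eq:drift} are classical in singularity theory, where they are tied to the constancy of the topology in a family~\cite{LS73,CJT24}. As for regularity, the closest result is that a Lipschitz regular real-analytic curve is $C^1$~\cite{Sam21}; see also~\cite{GH10}. This settles the matter when the critical set is already known to be a single Lipschitz graph. The main new point here is the construction of a $C^1$ curve inside a critical set of arbitrary dimension that may have singularities.

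\paragraph{Outline.} Section~\ref{s:euclid} presents three examples that delimit what can be true, followed by the local constructions in Euclidean space. The main theorem is stated and proved in Section~\ref{s:riem}, where we also explain how to verify its hypotheses. Sections~\ref{s:mean} and~\ref{s:reg} apply it to higher-order Karcher means and to regression. One technical proof is deferred to Appendix~\ref{a:switch}.

\section{Euclidean continuation at singular points}\label{s:euclid}

\subsection{Scalar examples}

In the following examples $\M=\R$, and $f$ is an antiderivative of $g$ with respect to $x$. The singular parameter value is $\lambda=0$; a translation moves it to the interior of $[0,1]$.

\begin{example}\label{ex:poly}
Let $n\ge3$ be odd and $g=x^n+(x-\lambda)^{n+2}$. Then $|g_\lambda|\le H$, so~\eqref{eq:dav} always has a solution with $|v|\le1$. The Hessian vanishes at the origin. For $\lambda\ne0$ the solution $v$ equals $1$ on the line $x=0$ and $0$ on the line $x=\lambda$. Hence~\eqref{eq:dav} defines no continuous vector field to which Peano's theorem could be applied. The critical points are
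\[
x=t^{n+2},\qquad \lambda=t^n+t^{n+2},\qquad t\in\R.
\]
Thus $x(\lambda)$ is $C^1$ and $|x(\lambda)|\sim|\lambda|^{1+2/n}$ as $\lambda\to0$. Its derivative is not H\"older continuous with any exponent above $2/n$.
\end{example}

\begin{example}\label{ex:smooth}
Let $e(y)=\operatorname{sign}(y)\exp(-1/y^2)$ with $e(0)=0$. Put $\tilde e(y)=e(y)$ for $y\le0$ and $\tilde e(y)=e(y/2)$ for $y\ge0$, and let $g=e(x)+\tilde e(x-\lambda)$. Then $f$ is $C^\infty$ and strictly convex in $x$, and again $|g_\lambda|\le H$. The only critical point is $x=\lambda/2$ for $\lambda\ge0$ and $x=\lambda/3$ for $\lambda\le0$, so no differentiable solution curve exists. Taking $e(y)=y^{2k+1}$ gives the same corner for a piecewise polynomial $f$ of class $C^{2k+1}$.
\end{example}

\begin{example}\label{ex:cusps}
Let $g=\big((x-\lambda)^2-\lambda^3\big)\big((x+\lambda)^2+\lambda^3\big)$. The critical points are $x=|\lambda|\pm|\lambda|^{3/2}$. For $|\lambda|\le1$, equation~\eqref{eq:dav} has a solution with $|v|\le5/2$ at each of them, and each lies on a Lipschitz solution curve. Yet every continuous solution curve has a corner at $\lambda=0$. Even for polynomials, therefore, a velocity bound on the critical set alone does not give a $C^1$ curve.
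\end{example}

\subsection{Local curves of zeros}

We will locate critical points as zeros of $\frac12\|g\|^2$. In this section $\rho\ge0$ is any real-analytic function near the origin of $\R^d\times\R$ with $\rho(0,0)=0$. We write $\nabla\rho$ for its gradient in $x$, $|\cdot|$ for the Euclidean norm, and $Z_\lambda=\{x:\rho(x,\lambda)=0\}$. Let $\Lambda$ be an interval of positive length containing $0$, possibly as an end point. We assume that, for some constants $\ell,K\ge0$,
\begin{equation}\label{eq:local}
|\partial_\lambda\rho|\le\ell|\nabla\rho|+K\rho\qquad\text{near the origin, for }\lambda\in\Lambda.
\end{equation}

A set or map is called \emph{definable} if it is globally subanalytic. This class contains the subsets of a compact box that are described by finitely many equations and inequalities analytic near the box. It is closed under Boolean operations and projections. We use the following facts; see~\cite{BM88,DM96} for (F1)--(F3) and~\cite{BH61} for (F4).
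\begin{itemize}
\item[(F1)] (\L ojasiewicz inequalities.) There are $c>0$, $\theta\in(0,1)$ and $\kappa\ge1$ such that $c\rho^\theta\le|\nabla\rho|+|\partial_\lambda\rho|$ and $c\dist(\cdot,\rho^{-1}(0))^\kappa\le\rho$ on a full neighborhood of the origin.
\item[(F2)] (Curve selection.) If $q$ is in the closure of a definable set $S$, there is an arc, analytic near $t=0$, that equals $q$ at $t=0$ and lies in $S$ for small $t>0$.
\item[(F3)] (Cell decomposition and Puiseux expansion.) Let $S\subset\R^d\times(0,1)$ be bounded and definable, with finite slices along some sequence $\lambda_j\downarrow0$. Over a small interval $(0,\delta)$, $S$ is a disjoint union of finitely many graphs $\lambda\mapsto w(\lambda^{1/n})$, with $n$ a positive integer and $w$ analytic near $0$.
\item[(F4)] (Fundamental class.) If the zero set of an analytic function on an open subset of $\R^d$ is nonempty, compact and of dimension $k$, then its $k$th homology group with coefficients in $\mathbb Z/2$ is nonzero.
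\end{itemize}
By (F1) and $\theta<1$, we have $K\rho\le\frac12(|\nabla\rho|+|\partial_\lambda\rho|)$ near the origin. Inserting this in~\eqref{eq:local} and using (F1) again gives a constant $C$ with
\begin{equation}\label{eq:two}
|\partial_\lambda\rho|\le C|\nabla\rho|,\qquad \rho^\theta\le C|\nabla\rho|\qquad\text{near the origin, for }\lambda\in\Lambda.
\end{equation}

The first lemma is the gradient flow retraction of \L ojasiewicz~\cite{Loj63}, which~\eqref{eq:two} makes uniform in $\lambda$.

\begin{lemma}\label{lem:retract}
For every sufficiently small open ball $B$ centered at $0$, there are a smaller concentric open ball $B'$ and $\delta>0$ with the following property. For each $\lambda\in\Lambda$ with $|\lambda|<\delta$, there is a continuous map $\pi_\lambda:B'\to Z_\lambda\cap B$ such that
\begin{equation}\label{eq:move}
|\pi_\lambda(x)-x|\le\frac{C}{1-\theta}\,\rho(x,\lambda)^{1-\theta}.
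\end{equation}
In particular, $\pi_\lambda$ fixes every point of $Z_\lambda\cap B'$.
\end{lemma}

\begin{proof}
Choose $B'$ and $\delta$ so that, for $x\in B'$ and $|\lambda|<\delta$, the sum of $|x|$ and the right-hand side of~\eqref{eq:move} is at most half the radius of $B$. Let $y(s)$ solve $\dot y=-\nabla\rho(y,\lambda)$ with $y(0)=x\in B'$. Zeros of $\rho$ are equilibria, so any other trajectory has $\rho>0$. While such a trajectory stays in $B$, \eqref{eq:two} gives
\[
-\frac{d}{ds}\rho^{1-\theta}=(1-\theta)\rho^{-\theta}|\nabla\rho|^2\ge\frac{1-\theta}{C}|\dot y|,
\qquad
\frac{d\rho}{ds}\le-C^{-2}\rho^{2\theta}.
\]
By the first inequality the trajectory never leaves $B$, and its length after time $s$ is at most $C(1-\theta)^{-1}\rho(y(s),\lambda)^{1-\theta}$. By the second, this bound tends to zero uniformly in $x$. Hence $y(s)$ converges uniformly in $x$ to a point $\pi_\lambda(x)\in Z_\lambda\cap B$. The limit is continuous in $x$ and satisfies~\eqref{eq:move}.
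\end{proof}

The next lemma is the core of the paper. It excludes the behavior of Example~\ref{ex:cusps} by finding one velocity that is realized on both sides of $\lambda=0$. We add a small quadratic penalty to $\rho$, show that the penalized function has an odd number of branches of critical points, and deduce that one branch crosses $\lambda=0$. The use of curve selection in Step~1 and the pairing of half-branches in Step~3 follow ideas of Milnor~\cite[\S3]{Mil68}. The generic center in Step~2 is the device behind probability-one homotopies~\cite{CMY78}.

\begin{lemma}\label{lem:germ}
There is a definable $C^1$ curve $\xi:(-\delta,\delta)\to\R^d$ with $\xi(0)=0$ and $\rho(\xi(\lambda),\lambda)=0$ for $|\lambda|<\delta$. It is analytic for $\lambda\neq0$ and its derivative is H\"older continuous.
\end{lemma}

\begin{proof}
After replacing $\lambda$ by $-\lambda$ if necessary, \eqref{eq:two} holds for small $\lambda\ge0$. We use the rescaled variable $u=x/\lambda$ and put $b=2C+4$.

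\emph{Step 1: the gradient does not point inward.} We claim that for some $\delta>0$,
\begin{equation}\label{eq:angle}
\ip{\nabla\rho(\lambda u,\lambda)}{u}\ge-\tfrac12|\nabla\rho(\lambda u,\lambda)|\,|u|
\qquad\text{if } b\le|u|\le b+1,\quad 0<\lambda<\delta.
\end{equation}
Otherwise the definable set of pairs $(u,\lambda)$ violating the inequality, with $b\le|u|\le b+1$ and $\lambda>0$ small, has a limit point with $\lambda=0$. By (F2) there is an analytic arc $(u(t),\lambda(t))$ with $\lambda(0)=0$ that lies in this set for small $t>0$. For such $t$ we have $\nabla\rho\ne0$ and $\dot\lambda>0$, and $\lambda/\dot\lambda\to0$ as $t\downarrow0$. The curve $x(t)=\lambda(t)u(t)$ therefore satisfies $\dot x=\dot\lambda\,(u+o(1))$, and~\eqref{eq:two} yields
\[
\frac{d}{dt}\rho(x(t),\lambda(t))
=\dot\lambda\big(\ip{\nabla\rho}{u+o(1)}+\partial_\lambda\rho\big)
\le\dot\lambda\,|\nabla\rho|\Big(-\frac b2+C+o(1)\Big)<0.
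\]
This contradicts $\rho\ge0$ and $\rho(0,0)=0$.

\emph{Step 2: an odd number of branches.} Fix an integer $N\ge2\kappa$ and define
\[
T_\lambda(u)=u+\lambda^{-N}\nabla\rho(\lambda u,\lambda),\qquad 0<\lambda<\delta.
\]
Let $|a|<1$, $s\in[0,1]$ and $b\le|u|\le b+1$. Then $(1-s)u+sT_\lambda(u)\ne a$. Indeed, equality would make $\nabla\rho(\lambda u,\lambda)$ a negative multiple of $u-a\neq0$. This contradicts~\eqref{eq:angle}, because $|u|\ge4$ implies
\[
\ip{u-a}{u}\ge|u|(|u|-1)\ge\tfrac35|u|(|u|+1)\ge\tfrac35|u|\,|u-a|.
\]
By homotopy invariance, the Brouwer degree of $T_\lambda$ on $\{|u|<b\}$ at $a$ equals $1$. By Sard's theorem we can fix $a$ with $|a|<1$ that is a regular value of all the maps $T_{1/j}$ with integer $j>1/\delta$. The equation $T_\lambda(u)=a$ reads
\begin{equation}\label{eq:penalty}
\nabla\rho(\lambda u,\lambda)+\lambda^N(u-a)=0.
\end{equation}
For $\lambda=1/j$ it has a finite, odd number of solutions with $|u|<b$. By (F3), for small $\lambda>0$ its solutions with $|u|<b$ form an odd number of disjoint branches $u=w(\lambda^{1/n})$. For each branch we take $n$ minimal, so that $n$ and the exponents occurring in the power series of $w$ have no common divisor greater than one.

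\emph{Step 3: some branch has odd $n$.} Consider a branch with even $n$. Equation~\eqref{eq:penalty} holds at $(u,\lambda)=(w(t),t^n)$ for small $t>0$ and hence, by analyticity, for small $t<0$. So $\lambda\mapsto w(-\lambda^{1/n})$ also solves~\eqref{eq:penalty} for small $\lambda>0$. Its norm is less than $b+1$, since $|w(0)|\le b$. Step~2 excludes solutions with $b\le|u|\le b+1$, so its norm is less than $b$ and it is one of our branches. It has the same minimal $n$. It differs from the original branch, since otherwise $w$ would be even and $n$ would not be minimal. Thus $w(t)\mapsto w(-t)$ is an involution without fixed points on the branches with even $n$, and their number is even. Consequently some branch has odd $n$. We fix it.

\emph{Step 4: return to the zero set.} Let $q(t)=(t^nw(t),t^n)$. For small $t>0$, \eqref{eq:two} and~\eqref{eq:penalty} give
\[
\rho(q(t))\le\rho(q(t))^\theta\le C(b+1)\,t^{nN}.
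\]
As $\rho\circ q$ is analytic, $\rho(q(t))=O(|t|^{nN})$ for both signs of $t$. By (F1) and $N\ge2\kappa$, there are zeros $(x_t,\lambda_t)$ of $\rho$ at distance $O(t^{2n})$ from $q(t)$. They satisfy
\[
\lambda_t=t^n(1+o(1)),\qquad x_t/\lambda_t\to w(0)\qquad(t\to0).
\]
Since $n$ is odd, $\lambda_t$ has the sign of $t$. Hence $(w(0),0)$ lies in the closure of both sets
\[
\{(u,\lambda):\rho(\lambda u,\lambda)=0,\ \pm\lambda>0\}.
\]
By (F2) and an analytic change of parameter, these sets contain, for small $\tau>0$, arcs $(u_\pm(\tau),\pm\tau^{k_\pm})$ with $u_\pm$ analytic near $0$ and $u_\pm(0)=w(0)$. For $\pm\lambda\ge0$ put $\tau=|\lambda|^{1/k_\pm}$ and $\xi(\lambda)=\lambda u_\pm(\tau)$. Then $\rho(\xi(\lambda),\lambda)=0$ and
\[
\dot\xi(\lambda)=u_\pm(\tau)+\frac{\tau}{k_\pm}u_\pm'(\tau).
\]
Both expressions are analytic in $\tau$ and equal $w(0)$ at $\tau=0$. After decreasing $\delta$, the curve $\xi$ has all the stated properties.
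\end{proof}

When the zeros are not isolated, the curves that Lemma~\ref{lem:germ} provides at different points need not meet. The last lemma, proved in Appendix~\ref{a:switch}, lets us pass smoothly from one to another.

\begin{lemma}\label{lem:switch}
Let $I$ be a bounded open interval and let $Y\subset\R^d\times I$ be bounded and definable, with slices $Y_\lambda$. Let $\alpha,\beta:I\to\R^d$ be definable, and suppose that $\alpha(\lambda)$ and $\beta(\lambda)$ lie in the same connected component of $Y_\lambda$ for every $\lambda\in I$. Then there are an open interval $I'\subset I$, points $\lambda_-<\lambda_+$ in $I'$, and $y\in C^\infty(I',\R^d)$ with $y(\lambda)\in Y_\lambda$, such that $y=\alpha$ for $\lambda\le\lambda_-$ and $y=\beta$ for $\lambda\ge\lambda_+$.
\end{lemma}

\section{Continuation for degenerate Riemannian optimization}\label{s:riem}

We now return to a Riemannian manifold $\M$, with distance function $\dist$ and open balls $B(x,r)$. From here on $\rho=\frac12\|g\|^2$. Since the Hessian is self-adjoint,
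\begin{equation}\label{eq:rho}
\grad\rho=H[g],\qquad\partial_\lambda\rho=\ip{g}{g_\lambda}.
\end{equation}
We say that \emph{the data are analytic} if $\M$, its metric and $f$ are real analytic.

\subsection{Existence of a solution curve}

The following quantity takes over the role of $\|H^{-1}[g_\lambda]\|$.

\begin{definition}[Drift]
Let $p\in\M\times[0,1]$ satisfy $g(p)=0$. The \emph{drift} $\sigma(p)\in[0,\infty]$ is the infimum of all $\ell\ge0$ such that, for some $K\ge0$, inequality~\eqref{eq:drift} holds on a neighborhood of $p$ in $\M\times[0,1]$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\M$ be a Riemannian manifold, $x_0\in\M$, $0<R\le\infty$ and $\U=B(x_0,R)$. Let $f$ be of class $C^2$ on an open subset of $\M\times\R$ containing $\U\times[0,1]$, with $g(x_0,0)=0$. Put
\[
Z=\{(z,\lambda)\in\U\times[0,1]:g(z,\lambda)=0\}.
\]
Let $\omega:[0,R)\to(0,\infty)$ be continuous with $\int_0^R dr/\omega(r)\ge1$, and assume that
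\begin{itemize}
\item[\textup{(H1)}] the set $\{(z,\lambda)\in Z:\dist(x_0,z)\le r\}$ is compact for every $r<R$;
\item[\textup{(H2)}] $\sigma(z,\lambda)<\omega(\dist(x_0,z))$ for every $(z,\lambda)\in Z$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[\textup{(a)}] There is a Lipschitz curve $x:[0,1]\to\U$ satisfying~\eqref{eq:curve}. Almost everywhere, its velocity solves~\eqref{eq:dav} and $\|\dot x\|<\omega(\dist(x_0,x))$.
\item[\textup{(b)}] If the data are analytic, there are an open interval $J\supset[0,1]$ and a curve $x\in C^1(J,\U)$ with $x(0)=x_0$ and
\[
g(x(\lambda),\lambda)=0,\qquad H(x(\lambda),\lambda)[\dot x(\lambda)]+g_\lambda(x(\lambda),\lambda)=0\qquad\forall\lambda\in J.
\]
Its derivative is locally H\"older continuous, and it is $C^\infty$ outside a finite set. Every continuous curve in $\U$ satisfying~\eqref{eq:curve} is a uniform limit on $[0,1]$ of such curves.
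\item[\textup{(c)}] If the data are analytic and $x_0$ is an isolated critical point of $f(\cdot,0)$, then exactly one continuous curve $x:[0,1]\to\U$ satisfies~\eqref{eq:curve}. Each $x(\lambda)$ is an isolated critical point of $f(\cdot,\lambda)$, and it is a local minimizer if $x_0$ is one.
\end{itemize}
\end{theorem}

Hypothesis (H1) holds on every complete manifold by the Hopf--Rinow theorem. It also holds on the incomplete manifold of rank-$k$ matrices used for matrix completion in~\cite{SK21}, provided that $R$ does not exceed the $k$th singular value of $x_0$. Indeed, the matrices of rank at most $k$ within Frobenius distance $r<R$ of $x_0$ then form a compact subset of that manifold.

Hypothesis (H2) concerns only a neighborhood of the critical set. It follows from (i) and (ii) with $R=L$ and $\omega\equiv L$, so that the theorem contains~\cite[Theorem 3.1]{SK21}; see Section~\ref{ss:drift}. Inequality~\eqref{eq:drift} is also necessary for tracking \emph{approximate} critical points stably at speed $\ell$. More precisely, suppose that $\ell$-Lipschitz curves leave $(z,\mu)$ in both directions of $\lambda$ and satisfy $\|g\|\le e^{K|\lambda-\mu|}\|g(z,\mu)\|$. Difference quotients of $\rho$ along them give~\eqref{eq:drift} at $(z,\mu)$.

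The regularity statements are sharp. By Example~\ref{ex:smooth}, part (b) fails for $C^\infty$ data, and for piecewise polynomial data of any finite smoothness. By Example~\ref{ex:poly}, no fixed H\"older exponent works in (b), even for strictly convex polynomials. Part (a) uses a standard approximation argument in the spirit of~\cite{AF90,Neu07}; the substance of the theorem lies in (b) and (c).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (a).} For $p=(z_p,\lambda_p)\in Z$, choose $\ell_p$ with $\sigma(p)<\ell_p<\omega(\dist(x_0,z_p))$. Then choose $K_p\ge0$, $r_p>0$ and $\vartheta_p,\delta_p\in(0,1)$, with $\ell_p\delta_p<r_p$, such that:
\begin{itemize}
\item the closed ball $D_p$ of radius $2r_p$ about $z_p$ is a compact subset of $\U$;
\item $\ell_p\le\vartheta_p\,\omega(\dist(x_0,x))$ for all $x\in D_p$;
\item \eqref{eq:drift} holds with $\ell_p,K_p$ for $x\in D_p$ and $\lambda\in[0,1]$ with $|\lambda-\lambda_p|\le2\delta_p$.
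\end{itemize}
Let $N_p=B(z_p,r_p)\times(\lambda_p-\delta_p,\lambda_p+\delta_p)$. Given $(z,\mu)\in Z\cap N_p$ and $\varepsilon>0$, consider
\[
\dot x=-\ell_p\,\frac{H[g](x,\lambda)}{\|H[g](x,\lambda)\|+\varepsilon},\qquad x(\mu)=z.
\]
The right-hand side is continuous and has norm at most $\ell_p$. By Peano's theorem and $\ell_p\delta_p<r_p$, a solution exists on $[\mu,\min\{\mu+\delta_p,1\}]$ and stays in $D_p$. Along it, \eqref{eq:rho} and~\eqref{eq:drift} give
\[
\frac{d\rho}{d\lambda}\le 2K_p\rho+\ell_p\|H[g]\|-\frac{\ell_p\|H[g]\|^2}{\|H[g]\|+\varepsilon}\le2K_p\rho+\ell_p\varepsilon.
\]
Gronwall's inequality yields $\rho\le\ell_p\varepsilon e^{2K_p}$. Letting $\varepsilon\to0$ and applying the Arzel\`a--Ascoli theorem, we obtain an $\ell_p$-Lipschitz curve of critical points in $D_p$ that starts at $z$ and is defined on the same interval. We call it a \emph{piece}.

Let $\Theta(x)=\int_0^{\dist(x_0,x)}dr/\omega(r)$. Along a piece, $\Theta$ is Lipschitz with derivative at most $\vartheta_p<1$ almost everywhere. Start with the piece for $p_0=(x_0,0)$ on $[0,\delta_{p_0}]$, and put $c_0=(1-\vartheta_{p_0})\delta_{p_0}>0$. Any continuation by further pieces satisfies
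\[
\Theta(x(\lambda))\le\lambda-c_0\le1-c_0\qquad\text{for }\lambda\ge\delta_{p_0}.
\]
The set $\{\Theta\le1-c_0\}$ is a closed ball of radius less than $R$. By (H1), the part of $Z$ above it is covered by finitely many sets $N_p$. Using only these, each new piece either reaches $\lambda=1$ or advances $\lambda$ by at least a fixed positive amount. Finitely many pieces thus give the curve. Equation~\eqref{eq:dav} follows from the chain rule wherever the curve is differentiable.

\medskip
\emph{Part (b).} Let $\gamma:[0,1]\to\U$ be any continuous curve satisfying~\eqref{eq:curve}; one exists by (a). Fix $\varepsilon>0$. For $\mu\in[0,1]$, take an analytic chart centered at $\gamma(\mu)$ and translate $\mu$ to $0$. The drift at $(\gamma(\mu),\mu)$ is finite, and the norms of the Riemannian and Euclidean gradients are locally comparable. By~\eqref{eq:rho}, assumption~\eqref{eq:local} holds with $\Lambda=[-\mu,1-\mu]$. Lemma~\ref{lem:retract} provides $\delta_\mu>0$ and coordinate balls $B'_\mu\subset B_\mu\subset\U$. We take $B_\mu$ of diameter less than $\varepsilon$, with $\rho$ analytic near $\overline{B_\mu}\times[\mu-\delta_\mu,\mu+\delta_\mu]$. Lemma~\ref{lem:germ} provides a $C^1$ curve $\xi_\mu$ of critical points in $\U$, defined on an open interval $I_\mu\ni\mu$, with $\xi_\mu(\mu)=\gamma(\mu)$.

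The open sets $W_\mu=B'_\mu\times(\mu-\delta_\mu,\mu+\delta_\mu)$ cover the compact graph of $\gamma$. Hence there is $\eta\in(0,\varepsilon)$ such that each set $B(\gamma(\tau),\eta)\times\{\tau\}$, $\tau\in[0,1]$, lies in one of them. Shrink the intervals $I_\mu$ so that $\dist(\xi_\mu,\gamma)<\eta$ on $I_\mu\cap[0,1]$, and so that $0\notin I_\mu$ for $\mu>0$. Choose a partition $0=\tau_0<\dots<\tau_k=1$ with each $[\tau_{j-1},\tau_j]$ contained in some $I_{\mu_j}$. Necessarily $\mu_1=0$.

Fix $0<j<k$ and let $\alpha=\xi_{\mu_j}$ and $\beta=\xi_{\mu_{j+1}}$. On a small open interval $I\subset(0,1)$ about $\tau_j$, both curves are defined and their graphs lie in a common set $W_\mu$. They are definable in the chart at $\gamma(\mu)$, because changes of chart are analytic. For $\lambda\in I$, the image under $\pi_\lambda$ of the segment from $\alpha(\lambda)$ to $\beta(\lambda)$ joins these two points within $Z_\lambda\cap B_\mu$. Lemma~\ref{lem:switch} therefore applies to $Y=\{(x,\lambda)\in B_\mu\times I:\rho(x,\lambda)=0\}$. It gives a $C^\infty$ transition from $\alpha$ to $\beta$ through critical points, over a subinterval of $I$. For small $I$ we also have $\gamma(I)\subset B_\mu$, so the transition stays within $\varepsilon$ of $\gamma$.

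Take these $k-1$ intervals $I$ pairwise disjoint, and follow $\xi_{\mu_1},\dots,\xi_{\mu_k}$ in turn, using the transitions. The result is a $C^1$ curve of critical points on an open interval containing $[0,1]$. It equals $x_0$ at $0$ and is within $\varepsilon$ of $\gamma$ on $[0,1]$. It is $C^\infty$ except possibly at $\mu_1,\dots,\mu_k$, near which its derivative is H\"older continuous by Lemma~\ref{lem:germ}. Differentiating $g(x(\lambda),\lambda)=0$ gives the Davidenko equation.

\medskip
\emph{Part (c).} With $\gamma$ as above, let $T$ be the set of $\lambda\in[0,1]$ for which $\gamma(\lambda)$ is an isolated critical point of $f(\cdot,\lambda)$. By assumption $0\in T$. All parameter values below belong to $[0,1]$.

Let $\mu\in T$. Apply Lemma~\ref{lem:retract} at $(\gamma(\mu),\mu)$ with a ball $B$ such that $Z_\mu\cap\overline B=\{\gamma(\mu)\}$. For $\lambda$ near $\mu$, we have $\gamma(\lambda)\in B'$, and $\rho(\cdot,\lambda)>0$ on the compact set $\overline B\setminus B'$. Thus $X=Z_\lambda\cap\overline B$ is a compact analytic subset of $B'$, and $\pi_\lambda$ retracts $B'$ onto it. So $X$ is contractible. By (F4) it has dimension zero, and hence $X=\{\gamma(\lambda)\}$. This shows that $T$ is open and that $Z$ coincides with the graph of $\gamma$ near $(\gamma(\mu),\mu)$.

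Next let $\lambda_j\in T$ converge to some $\mu$, and apply Lemma~\ref{lem:retract} at $(\gamma(\mu),\mu)$. For large $j$, the set $\pi_{\lambda_j}(B')\subset Z_{\lambda_j}$ is connected and contains the isolated point $\gamma(\lambda_j)$, so it consists of that point alone. For $z\in Z_\mu\cap B'$, inequality~\eqref{eq:move} gives
\[
|\gamma(\lambda_j)-z|=|\pi_{\lambda_j}(z)-z|\le\frac{C}{1-\theta}\rho(z,\lambda_j)^{1-\theta}\to0.
\]
Hence $z=\gamma(\mu)$, and $\mu\in T$. We conclude that $T=[0,1]$ and that the graph of $\gamma$ is open in $Z$. Any other continuous curve in $\U$ satisfying~\eqref{eq:curve} agrees with $\gamma$ on a nonempty open and closed subset of $[0,1]$, and thus everywhere.

It remains to show that the set $T'$ of $\lambda$ for which $\gamma(\lambda)$ is a local minimizer is open and closed. This is an instance of the homotopy invariance of critical groups~\cite{Cha93}; we give a direct argument. If $\mu\in T'$, then $\gamma(\mu)$ is a strict local minimizer, being an isolated critical point. For $\lambda$ near $\mu$, the minimum of $f(\cdot,\lambda)$ over a small closed ball about $\gamma(\mu)$ is attained in the interior, hence at $\gamma(\lambda)$. So $T'$ is open.

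Now fix any $\mu\in[0,1]$. Choose $r,m>0$ and an open ball $D\subset B(\gamma(\mu),r)$ centered at $\gamma(\mu)$ such that, for all $\lambda$ near $\mu$:
\begin{itemize}
\item $\gamma(\lambda)$ lies in $D$ and is the only critical point in the compact ball $\overline{B(\gamma(\mu),2r)}$;
\item $\|g(\cdot,\lambda)\|\ge m$ on the shell $r\le\dist(\cdot,\gamma(\mu))\le2r$;
\item the oscillation of $f(\cdot,\lambda)$ on $D$ is less than $mr$.
\end{itemize}
Suppose that such a $\lambda$ lies in $T'$. A trajectory of $-g(\cdot,\lambda)$ that starts in $D$ and stays in the compact ball converges to $\gamma(\lambda)$. One that crosses the shell decreases $f$ by at least $mr$, and so attains a value below $f(\gamma(\lambda),\lambda)$. Converging to $\gamma(\lambda)$ and attaining such a value are mutually exclusive. Both are open conditions on the starting point, the first because an isolated critical point that is a local minimizer is asymptotically stable. As $D$ is connected, all trajectories from $D$ converge to $\gamma(\lambda)$. Thus $\gamma(\lambda)$ minimizes $f(\cdot,\lambda)$ on $D$. Since $D$ does not depend on $\lambda$, this property passes to the limit $\lambda\to\mu$, and $T'$ is closed.
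\end{proof}

\subsection{Drift estimates}\label{ss:drift}

The next lemma relates the drift to more familiar conditions. Its second part covers the Morse--Bott situation; $H^\dagger$ denotes the pseudoinverse. Its third part, a standard consequence of stratification theory, shows that infinite drift is exceptional. In contrast, invertibility of the Hessian can fail for every $\lambda$.

\begin{lemma}\label{lem:drift}
Let $p\in Z$.
\begin{itemize}
\item[\textup{(1)}] If~\eqref{eq:dav} has a solution with $\|v\|\le\ell$ at every point of $\M\times[0,1]$ near $p$, then $\sigma(p)\le\ell$. In particular, $\sigma(p)\le\|H(p)^{-1}[g_\lambda(p)]\|$ if $H(p)$ is invertible.
\item[\textup{(2)}] Suppose that, near $p$, the zero set of $g$ is a $C^1$ submanifold of $\M\times\R$ whose tangent space at $p$ is the kernel of $Dg(p):(v,s)\mapsto H(p)[v]+s\,g_\lambda(p)$. If $g_\lambda(p)$ lies in the range of $H(p)$, then $\sigma(p)\le\|H(p)^\dagger[g_\lambda(p)]\|$.
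\item[\textup{(3)}] If the data are analytic, the points of infinite drift in a compact subset of $Z$ occur at only finitely many values of $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) We have $|\ip{g}{g_\lambda}|=|\ip{H[g]}{v}|\le\ell\|H[g]\|$. If $H(p)$ is invertible, then $v=-H^{-1}[g_\lambda]$ is continuous near $p$, which gives the second claim.

(2) Let $q_j\to p$ with $g(q_j)\ne0$. In a chart, let $q_j'$ be a zero of $g$ nearest to $q_j$. Then $q_j-q_j'$ is normal to the zero set at $q_j'$. Along a subsequence, its direction converges to a unit vector $\nu$ orthogonal to $\ker Dg(p)$, and $g(q_j)/|q_j-q_j'|\to Dg(p)[\nu]\neq0$. Hence $g(q_j)/\|g(q_j)\|$ converges to a unit vector $e$ in the range of $H(p)$. At $p$ we have $H[e]\ne0$ by self-adjointness, and
\[
|\ip{e}{g_\lambda}|=|\ip{H[e]}{H^\dagger[g_\lambda]}|\le\|H^\dagger[g_\lambda]\|\,\|H[e]\|.
\]
So, for any $\ell>\|H(p)^\dagger[g_\lambda(p)]\|$, no sequence tending to $p$ can violate~\eqref{eq:drift} with $K=0$.

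(3) The claim is local, so we work in a chart. By~\cite{KuP94}, the zero set of $\rho$ is locally a finite union of definable submanifolds $S$ with Thom's property: if $q_j\to q\in S$ and $d\rho(q_j)\ne0$, then every limit of $d\rho(q_j)/|d\rho(q_j)|$ vanishes on $T_qS$. If $\sigma(q)=\infty$, there are $q_j\to q$ at which $|\partial_\lambda\rho|>j|\nabla\rho|$. Then $d\lambda$ vanishes on $T_qS$, so $q$ is a critical point of $\lambda|_S$. The critical values of $\lambda|_S$ form a definable null set in $\R$, which is finite.
\end{proof}

Taking $R=L$ and $\omega\equiv L$ gives the theorem of S\'eguin and Kressner without its rank hypothesis.

\begin{corollary}\label{cor:SK}
Let $\M$ be complete, let $f$ be $C^2$ near $B(x_0,L)\times[0,1]$, and let $g(x_0,0)=0$. Suppose that each zero of $g$ in $B(x_0,L)\times[0,1]$ has a neighborhood in this set on which~\eqref{eq:dav} is solvable with $\|v\|\le\ell$, for some $\ell<L$. Then statements \textup{(a)--(c)} of Theorem~\ref{thm:main} hold with $\U=B(x_0,L)$, and the curve in \textup{(a)} is $L$-Lipschitz.
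\end{corollary}

Conditions (i) and (ii) imply the hypothesis of the corollary by continuity. Under (i), the implicit function theorem shows that the curve in (a) is $C^1$ and extends to an open interval. This recovers~\cite[Theorem 3.1]{SK21} for $C^2$ data as well.

\section{Application to higher-order Karcher means}\label{s:mean}

Let $\M$ be a Cartan--Hadamard manifold with an analytic metric, for instance the symmetric positive definite matrices with the affine-invariant metric. Let $P_1,\dots,P_k$ be analytic curves in $\M$, defined near $[0,1]$, and let $m_1,\dots,m_k$ be positive integers. We consider
\begin{equation}\label{eq:mean}
f(x,\lambda)=\sum_{i=1}^k\frac1{2m_i}\dist(x,P_i(\lambda))^{2m_i}.
\end{equation}
This function is analytic. In $x$ it is coercive and strictly geodesically convex, so it has a single critical point $x(\lambda)$. For $m_i\equiv1$ this is the Karcher mean~\cite{Kar77}. If all $m_i\ge2$, the Hessian at $x(\lambda)$ is zero whenever the data points coincide. The homotopy proposed in~\cite[Section 4]{SK21} starts from coinciding points, so for these exponents condition (i) fails already at $\lambda=0$.

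\begin{corollary}
The minimizer $x(\lambda)$ of~\eqref{eq:mean} is $C^1$ on $[0,1]$, including at collisions of the data, and
\[
\|\dot x(\lambda)\|\le\ell:=\max_i\max_{\mu\in[0,1]}(2m_i-1)\|\dot P_i(\mu)\|.
\]
\end{corollary}

\begin{proof}
Put $u_i=\exp_x^{-1}P_i(\lambda)$ and $s=\sum_i\|u_i\|^{2m_i-2}$, so that $g=-\sum_i\|u_i\|^{2m_i-2}u_i$. In nonpositive curvature, the Hessian of $\frac12\dist(\cdot,P)^2$ is at least the identity and $\exp_x^{-1}$ is $1$-Lipschitz. The first fact gives $H\succeq s\,\mathrm{Id}$. The derivative of $u\mapsto\|u\|^{2m-2}u$ has norm $(2m-1)\|u\|^{2m-2}$, so the second gives $\|g_\lambda\|\le\ell s$. Hence~\eqref{eq:dav} always has a solution with $\|v\|\le\ell$; when $s=0$, take $v=0$. Now apply Corollary~\ref{cor:SK} with any $L>\ell$. The curves in (a) and (b) both equal $x(\lambda)$.
\end{proof}

Example~\ref{ex:poly} has the form~\eqref{eq:mean}, with two points on the real line. The minimizer therefore need not be twice differentiable.

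\section{Application to regression with convex losses}\label{s:reg}

Let $A$ be a matrix of any rank with rows $a_1^T,\dots,a_k^T$. Let $\phi_1,\dots,\phi_k:\R\to\R$ be convex and analytic, and let $y(\lambda)\in\R^k$ be analytic near $[0,1]$. On $\M=\R^d$ we consider
\begin{equation}\label{eq:reg}
f(x,\lambda)=\sum_{i=1}^k\phi_i\big(a_i^Tx-y_i(\lambda)\big).
\end{equation}
This includes $\ell^p$ regression for even $p\ge4$, where the rank of the Hessian can drop whenever residuals vanish. The study of Lipschitz dependence on the data in that problem goes back to~\cite{HK68}.

\begin{corollary}
Every minimizer of~\eqref{eq:reg} at $\lambda=0$ is the initial point of a $C^1$ curve of minimizers on $[0,1]$.
\end{corollary}

\begin{proof}
We have $H=A^TDA$ and $g_\lambda=-A^TD\dot y$, where $D$ is diagonal with entries $\phi_i''\ge0$. If $A$ has full column rank, then
\[
\chi=\sup\big\{\|(A^TEA)^{-1}A^TE\|: E\text{ positive definite and diagonal}\big\}
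\]
is finite~\cite{Ste89}. Take $E=D+\varepsilon I$ and pass to a limit point of $(A^TEA)^{-1}A^TE\dot y$ as $\varepsilon\downarrow0$. This gives a solution of~\eqref{eq:dav} with $\|v\|\le\chi\|\dot y\|$. For general $A$, apply the same argument to the restriction of $A$ to its row space. Corollary~\ref{cor:SK} now applies with any $L>\chi\max_{[0,1]}\|\dot y\|$, and all critical points are minimizers by convexity.
\end{proof}

\section{Conclusions}

For analytic problems, a differentiable curve of critical points exists without any rank condition on the Riemannian Hessian. It is enough to assume compactness of the critical set in balls and to bound the drift, a quantity defined by one scalar inequality near that set. An isolated initial point then determines the curve, and local minimality persists along it. For $C^2$ problems the same hypotheses give a Lipschitz curve, and even $C^\infty$ data give no more.

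The result has limits. Folds and bifurcations of isolated critical points of analytic problems have infinite drift and are not covered. When $x_0$ is not isolated, we have not shown that the $C^1$ curve in (b) obeys the velocity bound in (a). Finally, Theorem~\ref{thm:main} is an existence statement. Since Example~\ref{ex:poly} shows that tangential prediction can lose its second order at a singular point, following these curves efficiently requires a separate analysis.

\appendix
\section{Proof of Lemma~\ref{lem:switch}}\label{a:switch}

We join $\alpha(\lambda)$ to $\beta(\lambda)$ by a family of paths and then travel along this family as $\lambda$ increases, slowing down to infinite order at its singular points. Three known results are used.
\begin{itemize}
\item[(F5)] (Hardt triviality~\cite[Chapter 9]{Dri98}.) Let $Y\subset\R^d\times I$ and $Y^1,Y^2\subset Y$ be definable. After replacing $I$ by a suitable open subinterval, there are definable sets $F^1,F^2\subset F$ and a definable homeomorphism $F\times I\to Y$ that preserves $\lambda$ and maps $F^i\times I$ onto $Y^i$.
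\item[(F6)] (Analytic cell decomposition~\cite{DM96}.) Let $\Gamma$ be a definable map on $[0,1]\times I$. After replacing $I$ by a suitable open subinterval, there are definable analytic functions $0=s_0<s_1<\dots<s_m=1$ on $I$ such that $\Gamma$ is analytic on each band $s_{j-1}(\lambda)<s<s_j(\lambda)$.
\item[(F7)] (Puiseux theorem with a parameter~\cite{Paw84}.) Let $\varphi$ be bounded, definable and analytic on $(0,1)\times I$. There is an integer $q\ge1$ such that $(\tau,\lambda)\mapsto\varphi(\tau^q,\lambda)$, $\tau>0$, extends analytically to a neighborhood of $(0,\lambda_0)$ for all but finitely many $\lambda_0\in I$.
\end{itemize}
We shrink $I$ finitely many times without changing notation.

Apply (F5) with $Y^1$ and $Y^2$ the graphs of $\alpha$ and $\beta$. Then $F^1$ and $F^2$ are single points in the same connected component of $F$. Components of definable sets are definably path connected, so a continuous definable path joins them in $F$. Composing it with the homeomorphism gives a continuous definable map $\Gamma:[0,1]\times I\to\R^d$ with
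\[
\Gamma(s,\lambda)\in Y_\lambda,\qquad\Gamma(0,\cdot)=\alpha,\qquad\Gamma(1,\cdot)=\beta.
\]
Apply (F6) and define
\[
\Gamma_j(s,\lambda)=\Gamma\big((1-s)s_{j-1}(\lambda)+s\,s_j(\lambda),\lambda\big),\qquad j=1,\dots,m.
\]
These maps are bounded, definable and continuous on $[0,1]\times I$, and analytic on $(0,1)\times I$. Apply (F7) to each of them at $s=0$ and at $s=1$, and let $q$ be a common multiple of the resulting integers. After shrinking $I$, the maps $\Gamma_j(\tau^q,\lambda)$ and $\Gamma_j(1-\tau^q,\lambda)$ extend analytically across $\tau=0$ at every $\lambda\in I$. By continuity, the curves
\[
y_j(\lambda)=\Gamma(s_j(\lambda),\lambda),\qquad j=0,\dots,m,
\]
are restrictions of these extensions to $\tau=0$, so they are analytic. Note that $y_0=\alpha$ and $y_m=\beta$.

Let $\psi(0)=0$, $\psi(1)=1$ and
\[
\psi(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}},\qquad0<t<1.
\]
The functions $\psi^{1/q}$ and $(1-\psi)^{1/q}$ are $C^\infty$ on $[0,1]$ and vanish to infinite order at $0$ and at $1$, respectively. Choose $t_0<\dots<t_m$ in $I$. Set $y=\alpha$ for $\lambda\le t_0$, $y=\beta$ for $\lambda\ge t_m$, and
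\[
y(\lambda)=\Gamma_j\Big(\psi\Big(\frac{\lambda-t_{j-1}}{t_j-t_{j-1}}\Big),\lambda\Big)\qquad\text{for }t_{j-1}\le\lambda\le t_j.
\]
Then $y(\lambda)\in Y_\lambda$, and $y$ is $C^\infty$ away from the points $t_j$. On either side of $t_j$ it has the form $G(\tau(\lambda),\lambda)$, where $G$ is analytic near $(0,t_j)$, $G(0,\cdot)=y_j$, and $\tau$ is $C^\infty$ and vanishes to infinite order at $t_j$. All one-sided derivatives of $y$ at $t_j$ therefore agree with those of $y_j$. Hence $y\in C^\infty(I,\R^d)$, and the lemma holds with $I'=I$, $\lambda_-=t_0$ and $\lambda_+=t_m$.\hfill$\square$

\end{document}
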